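\documentclass[twocolumn,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Phase Diagram of Number Partitioning under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much of the phase transition in number partitioning survives if only
every $k$ of the $N$ inputs look independent and uniform in total
variation? For $k\ge2$ and large $N/k$ the transition splits in two. With
$L=(k-1)\log_2(N/k)$, the saddle point formula for the partition function
holds in every such ensemble up to about $L/2$ bits per number, and perfect
partitions exist up to about $L$ bits. Examples show that both thresholds
are sharp to leading order, as is the exponent of the entropy lost between
them. For exactly $k$-wise independent inputs the existence threshold is
located within a constant factor.
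\end{abstract}

\maketitle

Thresholds in random combinatorial problems are usually computed for
independent inputs and then read as properties of the typical instance. To
see how far this reading is justified, one can take the independence away
gradually and watch the threshold move. In this letter we carry this out
for number partitioning.

An instance is a list of $N$ integers $0\le a_j<A=2^b$. A partition is a
spin configuration $s\in\{\pm1\}^N$, and its residue is
\begin{equation}
 E(s)=\Big|\sum_{j=1}^N a_js_j\Big| .
\end{equation}
The smallest residue is the ground state energy $E_0$. The parity of $E$
is fixed by the instance, so we call $s$ {\em perfect} if $E(s)\le1$. If
there are $\Omega$ perfect partitions, the {\em entropy deficit} is
$D=N\ln2-\ln\Omega$.

Gent and Walsh \cite{gw} observed a transition in the parameter
$\kappa=b/N$. Mertens \cite{mertens} explained it by a saddle point
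evaluation of $Z=\sum_se^{-E(s)/T}$. With $Q=\sum_ja_j^2$, his result reads
\begin{equation}\label{eq:Z}
 Z=(1+o(1))\,2^N\sqrt{\frac{2}{\pi Q}}\,\coth\frac1T .
\end{equation}
Here and below $\coth$ is to be replaced by $1/\sinh$ when $\sum_ja_j$ is
odd. For $Q$ of order $NA^2$ this gives
\begin{equation}\label{eq:Dtyp}
 D=b\ln2+\tfrac12\ln N+O(1),
\end{equation}
and hence $\kappa_c=1$. For independent inputs the transition was proved
by Borgs, Chayes and Pittel \cite{bcp}, and the low lying energies are
known in detail \cite{kklo,bcp,bcmn}.

Mertens deliberately refrains from using the independence of the $a_j$. He
expresses everything through the single instance, and he suggests that
his conclusions extend beyond the typical case. Rigorous results for single
instances are available for sets of polynomially bounded integers. These
include Fourier asymptotics for dense sets \cite{af} and structure
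theorems for subset sums \cite{sv,cfp}. The structure theorems do not count
solutions, and none of these results covers a number of bits proportional
to $N$.

We measure the randomness of an ensemble as is customary in
derandomization \cite{nn,an}. An ensemble is {\em $k$-wise independent} if
any $k$ of the $a_j$ are independent and uniform on $\{0,\dots,A-1\}$. It
is {\em almost $k$-wise independent} if the law of any $k$ of them is
within total variation distance $\eta_N$ of that law, where $\eta_N\to0$.
For $k\ge2$ all these ensembles have $Q\sim NA^2/3$ in probability, so
Eq.~(\ref{eq:Z}) makes the same prediction for all of them. We know of no
earlier determination of their thresholds. Put
\begin{equation}
 \rho=\frac Nk,\qquad L=(k-1)\log_2\rho,\qquad \beta=\frac bL ,
\end{equation}
and write whp for ``with probability tending to one as $N\to\infty$''.

{\em Theorem.} For every $\epsilon>0$ there is a $\rho_0$ such that the
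following holds for all sequences $k(N)$, $b(N)$ with $2\le k\le N/\rho_0$
and $b\to\infty$. Every almost $k$-wise independent ensemble has whp these
properties:
\begin{itemize}
\item[(i)] If $\beta\le\frac12-\epsilon$, then Eq.~(\ref{eq:Z}) holds
uniformly for $0<T\le A$.
\item[(ii)] If $\beta\le1-\epsilon$, then perfect partitions exist and
$D\le k\rho^{\max(2\beta-1,0)+\epsilon}$.
\item[(iii)] For every $\beta$, $E_0\le1+2^{b-(1-\epsilon)L}$.
\end{itemize}
In the other direction:
\begin{itemize}
\item[(iv)] If $\frac12+\epsilon\le\beta\le1$, then some almost $k$-wise
independent ensemble has $D\ge k\rho^{2\beta-1-\epsilon}$ whp.
\item[(v)] If $\beta\ge1+\epsilon$, then some almost $k$-wise independent
ensemble has $E_0>2^{b-(1+\epsilon)L}$, and so no perfect partition, whp.
\item[(vi)] If $b\ge10k\log_2\rho$, then some exactly $k$-wise independent
ensemble has no perfect partition whp.
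\end{itemize}

In the range of (iv), Eq.~(\ref{eq:Dtyp}) would give $D=O(k\ln\rho)$, so
Eq.~(\ref{eq:Z}) fails there. Table~\ref{tab} shows the three phases.

\begin{table}[b]
\caption{\label{tab}The worst almost $k$-wise independent ensemble with
$b=\beta L$ bits, for fixed $\beta>0$, $k\ge2$ and $\rho=N/k\to\infty$.}
\begin{ruledtabular}
\begin{tabular}{ccc}
 & deficit $D$ & ground state $E_0$\\ \hline
$\beta<\frac12$ & Eq.~(\ref{eq:Dtyp}) & perfect\\
$\frac12<\beta<1$ & $k\rho^{2\beta-1+o(1)}$ & perfect\\
$\beta>1$ & $\infty$ & $2^{(\beta-1+o(1))L}$
\end{tabular}
\end{ruledtabular}
\end{table}

We first prove three bounds for a single instance that is not close to a
lattice. We then show that limited independence produces such instances,
and finally we construct the examples. We may assume that $\epsilon$ is
small.

Let $\|x\|$ be the distance from $x$ to the nearest integer. Take
$0<\delta\le1/10$ and integers $R\ge2$ and $1\le h\le A$, and put
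$\Lambda=\ln(2NA/h)$. Call $a_j$ {\em large} if $a_j\ge A/2$. An instance
is {\em amorphous} if it has at least $N/3$ large numbers and
\begin{equation}\label{eq:am}
 \#\{j:\|\theta a_j\|\ge1/R\}\ge\delta N
\end{equation}
for every $\theta$ in the range
\begin{equation}\label{eq:range}
 \frac1{100A}\le\theta\le\min\Big(\frac12,\frac{10}h\Big).
\end{equation}
We claim that there are $c,C>0$, depending only on $\delta$, such that
amorphous instances with $N\ge C$ satisfy
\begin{align}
 h=1,\ R^2\Lambda\le\delta N&\ \Rightarrow\
 \text{Eq.~(\ref{eq:Z}) for }T\le A,\label{eq:A}\\
 R\Lambda\le cN&\ \Rightarrow\ E_0\le4h-3,\label{eq:B}\\
 h=1,\ R\Lambda\le cN&\ \Rightarrow\
 D\le C\Big(\Lambda+\frac{R^2\Lambda^2}{N}\Big).\label{eq:C}
\end{align}

The first claim is the standard local limit argument. For $x$ of the parity
of $\sum_ja_j$, the fraction of configurations with $\sum_ja_js_j=x$ is
\begin{equation}\label{eq:four}
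 \int_{-1/2}^{1/2}\cos(\pi\theta x)\prod_j\cos(\pi\theta a_j)\,d\theta .
\end{equation}
Since $|\cos\pi u|\le e^{-\pi^2\|u\|^2/2}$, the region
$|\theta|\ge1/(100A)$ contributes at most
$e^{-4\delta N/R^2}\le(2NA)^{-4}$. In the remaining region put
$v=\pi\theta\sqrt Q$. The product is bounded by $e^{-v^2/2}$ and converges
to it, because $a_j^2/Q\le12/N$. Thus (\ref{eq:four}) equals
$\sqrt{2/\pi Q}\,(e^{-x^2/2Q}+o(1))$, uniformly in $x$. The weights
$e^{-|x|/T}$ are concentrated on the scale $|x|=O(A)=o(\sqrt Q)$. They sum
to $\coth(1/T)$ over even $x$ and to $1/\sinh(1/T)$ over odd $x$. This
proves (\ref{eq:A}).

The other two claims allow values of $R$ for which the secondary saddle
points of (\ref{eq:four}) can cancel the main one. We therefore build up
subset sums one number at a time. Greedy growth of this kind is a standard
tool for existence \cite{cfp}. To count solutions we will combine it with
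the evolving sets of Morris and Peres \cite{mp}.

Call a finite set $S\subset\mathbb Z$ {\em dense} if it contains at least
$6A$ out of some $8A$ consecutive integers. Suppose that $S$ is nonempty,
is a union of intervals of $h$ consecutive integers, and is not dense.
Consider the probability measure
$d\nu=|\widehat{1_S}(\theta)|^2d\theta/|S|$ on $[-\frac12,\frac12]$. The
relative growth of $S$ under a shift is
\[
 g(a)=\frac{|(S+a)\setminus S|}{|S|}=\int(1-\cos2\pi\theta a)\,d\nu ,
\]
and the first expression shows that $g(ia)\le i\,g(a)$. If
$\|\theta a\|\ge1/q$, the average of $\cos(2\pi\theta ia)$ over the
integers $0\le i<q$ is at most $1/(2q\|\theta a\|)\le1/2$. Averaging
$g(ia)$ over the same $i$ gives
\begin{equation}\label{eq:nu}
 \nu\{\theta:\|\theta a\|\ge1/q\}\le(q-1)\,g(a).
\end{equation}

The high frequencies carry little mass. We have $g(1)\le1/h$, so
(\ref{eq:nu}) with $a=1$ and $q=\lceil h/10\rceil$ gives
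$\nu\{|\theta|>10/h\}\le1/10$. For the low frequencies let $f$ be the
uniform distribution on $8A$ consecutive integers. As $S$ is not dense,
$1_S*f\le3/4$ everywhere, and Parseval's identity gives
$\int|\hat f|^2d\nu\le3/4$. For $|\theta|\le1/(100A)$ we have
$|\hat f|^2\ge\cos^2(0.08\pi)>15/16$, so these frequencies have mass at
most $4/5$. Hence $|\theta|$ lies in the range (\ref{eq:range}) with
$\nu$-probability at least $1/10$.

Now suppose that at most $\delta N/2$ indices have been used up. By
(\ref{eq:am}), the sum of $\nu\{\|\theta a_j\|\ge1/R\}$ over the unused $j$
is at least $\delta N/20$. By (\ref{eq:nu}), some unused $j$ has
\begin{equation}\label{eq:grow}
 g(a_j)\ge\tau:=\frac{\delta}{20R}.
\end{equation}

This suggests the following process. A {\em run} starts from
$S=\{0,\dots,h-1\}$. In each step it uses up an index $j$ satisfying
(\ref{eq:grow}) and replaces $S$ by $S\cup(S+a_j)$ or by $S\cap(S+a_j)$.
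Intersections will be taken only when $h=1$. If $S$ is empty, any unused
index is taken. The run stops when $S$ is dense, or after
$n=\lfloor\delta N/4\rfloor$ steps. Let $m$ be half the sum of the numbers
it has used. It is {\em $W$-successful} if the final $S$ is dense and lies
in $[m-WA,m+WA]$.

We perform two runs, one after the other. They produce sets $S,S'$ with
centers $m,m'$ and leave a set $J$ of unused indices. Write
$a(X)=\sum_{j\in X}a_j$ and $t=\lfloor\frac12\sum_ja_j\rfloor$. If both
runs are $W$-successful with $W\le N/100$, then a uniformly random
$X\subset J$ satisfies
\begin{equation}\label{eq:steer}
 \Pb\big(t-a(X)\in S+S'\big)\ge\frac1N\,e^{-16u^2/N},
\end{equation}
where $u=4W+5\sqrt N$.

To see this, let $I,I'$ be intervals on which $S,S'$ are dense, and let
$z$ be the sum of their midpoints. For an integer $x$ with $|x-z|<4A$, the
set $I\cup(x-I')$ has fewer than $12A$ points. Therefore $S$ meets $x-S'$,
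that is, $x\in S+S'$. It is thus enough to bring $a(X)$ within $A$ of
$t-z$, and $|t-z-\frac12a(J)|\le(2W+9)A$.

Choose $K\subset J$ indexing an even number $n'\in[N/4,N/4+2]$ of large
numbers. By Chebyshev's inequality, $a(X\setminus K)$ is within $A\sqrt N$
of its mean with probability at least $3/4$. Fix such an $X\setminus K$,
and add the numbers of $K$ in random order. With probability at least
$3/4$, the partial sum after $n'/2$ terms is within $A\sqrt N$ of
$\frac12a(K)$. Every term lies between $A/2$ and $A$. In that case,
therefore, some initial segment $Y$ with $\big||Y|-n'/2\big|\le u\le n'/2$
comes within $A$ of the required value. A given $Y$ is an initial segment
with probability $1/\binom{n'}{|Y|}$, and
$\binom{n'}{|Y|}\ge2^{n'}e^{-4u^2/n'}/(n'+1)$ in this range. So the
suitable $Y$ make up a fraction at least $\frac34e^{-4u^2/n'}/(n'+1)$ of
the subsets of $K$. This gives (\ref{eq:steer}).

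For (\ref{eq:B}), let both runs always take the union. The size of $S$
starts at $h$, grows by a factor at least $1+\tau$ per step, and never
exceeds $2NA$. A run therefore takes at most $2\Lambda/\tau$ steps, which
is less than $n$ if $c$ is small. It is $W$-successful with
$W=\Lambda/\tau+1\le N/100$. Every element of $S+S'$ exceeds a subset sum
of the used numbers by an amount between $0$ and $2h-2$. By
(\ref{eq:steer}), some subset of the instance has its sum in $[t-2h+2,t]$.
Its residue is at most $4h-3$.

For (\ref{eq:C}), let $h=1$ and let a fair coin choose between union and
intersection. Let $\pi_J$ be the law of $a(X)$ for a uniform subset $X$ of
the currently unused indices. Because
\[
 1_{S\cup(S+a)}+1_{S\cap(S+a)}=1_S+1_{S+a},
\]
the convolution $1_S*1_{S'}*\pi_J$ is a martingale, although the indices
are chosen adaptively. Its initial value at $t$ is at most $\Omega/2^N$.
Hence $e^{-D}$ is at least the probability that both runs succeed, times
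the right side of (\ref{eq:steer}).

To bound that probability put $p=\lceil16\Lambda/(\tau^2n)\rceil+1$. For
small $c$ we have $p\tau\le1$. A step multiplies $|S|$ by $1\pm g(a_j)$,
and
\[
 \frac{(1+g)^p+(1-g)^p}2\ge1+\frac{p^2\tau^2}4\ge e^{p^2\tau^2/8}
\]
for $g\ge\tau$. So $|S|^pe^{-ip^2\tau^2/8}$, with $i$ the number of steps,
is a submartingale that starts at $1$. We have $|S|\le e^\Lambda$ and
$np^2\tau^2/8\ge2p\Lambda$. Evaluating at the end of the run gives
\[
 1\le e^{p\Lambda}\big[\Pb(S\text{ is dense})+e^{-2p\Lambda}\big].
\]
A step also multiplies $\sum_{x\in S}e^{\lambda(x-m)}$, in conditional
expectation, by $\cosh(\lambda a_j/2)\le e^{\lambda^2A^2/8}$. Taking
$\lambda=\pm4W/(nA)$ shows that the final $S$ has a point outside
$[m-WA,m+WA]$ with probability at most $2e^{-2W^2/n}$.

Choose $W^2=np\Lambda\le16\Lambda^2/\tau^2+2n\Lambda$, so that $W\le N/100$
for small $c$. Whatever happened before it, a run succeeds with probability
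at least $e^{-p\Lambda}-3e^{-2p\Lambda}\ge\frac12e^{-p\Lambda}$. Both
$u^2/N$ and $\ln N$ are $O(p\Lambda)$. We conclude that $D=O(p\Lambda)$,
which is (\ref{eq:C}).

So far the instance has been fixed. Limited independence enters only
through the next claim. Fix $0<\gamma<1/2$ and put $\delta=\gamma/8$.
Suppose that $R\ge48^{8/\gamma}$, that $R^k\to\infty$, and that
\begin{equation}\label{eq:cond}
 A/h\le R^{(1-\gamma)(k-1)}.
\end{equation}
Then every almost $k$-wise independent ensemble is whp amorphous.

Pairs of numbers are almost independent. By Chebyshev's inequality, the
fraction of the $a_j$ in any prescribed set is therefore whp within $o(1)$
of its density. This provides $N/3$ large numbers. Call $\theta$ in the
range (\ref{eq:range}) {\em bad} if it violates (\ref{eq:am}). Dirichlet's
theorem assigns to each $\theta$ a reduced fraction $l/q$ with $q\le2A$ and
$|\theta-l/q|\le1/(2qA)$. There are three cases.

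If $q=1$, then $\theta\le1/(2A)$ and every large number has
$\|\theta a_j\|\ge1/200\ge1/R$. So $\theta$ is not bad.

If $2\le q\le R/2$, then $\|\theta a\|<1/R$ implies $\|la/q\|<1/q$, and
hence $q\mid a$. A bad $\theta$ thus makes nine tenths of the numbers
multiples of $q$. For $q$ up to a fixed $q_0$ this has probability $o(1)$,
since the multiples of $q$ have density at most $1/2$. For $q>q_0$ it gives
half of all pairs a common divisor above $q_0$. A given pair has such a
divisor with probability at most $1/q_0+2/A+\eta_N$. Markov's inequality,
followed by $q_0\to\infty$, disposes of this case.

The $\theta$ with $q>R/2$ can be covered by at most $11RA/h$ intervals of
length $1/(RA)$. In each interval fix one such point and its fraction
$l/q$. For any $\theta$ in that interval, $\|\theta a\|<1/R$ implies that
$a$ belongs to $U=\{a<A:\|la/q\|<3/R\}$. The density of $U$ is at most
\[
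 \frac1A\Big(\frac Aq+1\Big)\Big(\frac{6q}R+1\Big)\le\frac{24}R .
\]
Call a set of $k$ indices {\em exceptional} if at least
$k'=k-\lfloor2\delta k\rfloor$ of its numbers lie in a single one of the
sets $U$. Since $k'-1\ge(1-\gamma/2)(k-1)$, a given set is exceptional with
probability at most
\[
 \eta_N+\frac{11RA}h\,2^k\Big(\frac{24}R\Big)^{k'}
 \le\eta_N+11R^{-\gamma k/8}=o(1).
\]
If one of these $\theta$ is bad, a random set of $k$ indices has on average
fewer than $\delta k$ numbers outside the corresponding $U$. Then at least
half of all such sets are exceptional. By Markov's inequality this has
probability $o(1)$, and the claim follows.

Parts (i)--(iii) are now a matter of choosing $R$ and $h$. Take
$\gamma=\epsilon/4$, and note that $2^L\ge N/2$. For (i) and (ii) take
$h=1$ and $R=\lceil\rho^{\beta+\epsilon/4}\rceil$. For large $\rho_0$ the
hypotheses of the claim hold, and $\Lambda\le2k\ln\rho$. Hence
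\[
 \frac{R\Lambda}N\le4\rho^{\beta-1+\epsilon/4}\ln\rho,\quad
 \frac{R^2\Lambda}N\le8\rho^{2\beta-1+\epsilon/2}\ln\rho .
\]
So (\ref{eq:A}) gives (i), and (\ref{eq:C}) gives (ii). For (iii) take
$h=\lceil2^{b-(1-\epsilon/2)L}\rceil$ and
$R=\lceil\rho^{1-\epsilon/4}\rceil$. Again (\ref{eq:cond}) holds and
$\Lambda\le2k\ln\rho$, and (\ref{eq:B}) gives
$E_0\le1+4\cdot2^{b-(1-\epsilon/2)L}$. This implies (iii) for large $N$.

We turn to the examples. For (iv) and (v) we must show that the sum of
$\eta_N$ and the failure probability, minimized over all laws, tends to
zero. By passing to subsequences we may assume that $k\to\infty$ or that
$k$ is constant. From now on $\gamma=\epsilon/8$. We take $h=1$ for (iv)
and $h=\lfloor2^{b-(1+\epsilon)L}\rfloor$ for (v).

For $k\to\infty$ we build the instance from a few hidden numbers, as in
Siegel's hash functions \cite{siegel}. Let $r=\lceil(1+\gamma)k\rceil$, so
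that $r\le(1+2\gamma)(k-1)$ for large $k$. Let $d\ge4$ be an even constant
that depends only on $\gamma$. Each column of an $r\times N$ matrix $V$ is
drawn independently as a sum of $d$ independent random coordinate vectors.
With $y$ uniform on $(\mathbb Z/A\mathbb Z)^r$ put
\begin{equation}\label{eq:hidden}
 a=V^{\mathsf T}y\bmod A .
\end{equation}

If $k$ columns are linearly independent modulo $2$, they have an odd minor,
and the corresponding $a_j$ are independent and uniform. That this is
likely is in essence a result of Calkin \cite{calkin}, and the proof is
short. Let $\xi$ be the mean of $r$ independent random signs. By Fourier
inversion, $w$ given columns add up to zero modulo $2$ with probability
$\Ex\,\xi^{dw}$. So $k$ given columns are dependent with probability at
most $\Ex[(1+\xi^d)^k-1]$. Since $r\ge(1+\gamma)k$, Chernoff's bound gives
a constant $\xi_0<1$ with $\Pb(|\xi|>\xi_0)=o(2^{-k})$. Choose $d$ with
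$\xi_0^{d-2}\le1/4$. For $|\xi|\le\xi_0$ we have
\[
 (1+\xi^d)^k-1\le k\xi^de^{k\xi^d}\le r\xi^4e^{r\xi^2/4}.
\]
The right side has expectation $O(1/r)$, because
$\Pb(r\xi^2>x)\le2e^{-x/2}$. The ensemble is thus almost $k$-wise
independent.

Its signed sums satisfy $\sum_ja_js_j\equiv(Vs)\cdot y\pmod A$. The vector
$Vs$ modulo $2$ does not depend on $s$, and it vanishes with probability
$\Ex\,\xi^{dN}\le1/r$. For any integer vector $v$ with an odd entry,
$v\cdot y$ is uniform modulo $A$. The number of $v\in\mathbb Z^r$ with
$|v|_1\le B$ is at most
\begin{equation}\label{eq:ball}
 2^r\binom{\lfloor B\rfloor+r}{r}\le\big(2e(1+B/r)\big)^r .
\end{equation}
If this is $o(A/h)$, a union bound shows that whp every $s$ with
$E(s)\le h$ has $|Vs|_1>B$.

For (v) take $B=dN$. For large $\rho_0$ the bound (\ref{eq:ball}) is at
most $2^{(1+\epsilon/2)L}=o(A/h)$. No $s$ has $|Vs|_1>dN$, so $E_0>h$. For
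(iv) take $B=k\rho^{\beta-3\gamma}$. Then (\ref{eq:ball}) is at most
$2^{(\beta-\gamma/2)L}=o(A)$. Apply Hoeffding's inequality to
$\sigma\cdot Vs$ for each $\sigma\in\{\pm1\}^r$. The fraction of $s$ with
$|Vs|_1>B$ is at most $2^re^{-B^2/(2d^2N)}$, and hence
\[
 D\ge\frac{k\rho^{2\beta-1-6\gamma}}{2d^2}-r\ln2
 \ge k\rho^{2\beta-1-\epsilon}.
\]

For constant $k$ the difference between $k$ and $k-1$ matters, and we use
a crystal with a hidden period. It is a variant of Regev's wavy
distribution \cite{regev}. Now $2^L$ is of order $N^{k-1}$. Put
$R=N^{\beta-3\gamma}$ for (iv) and $R=N^{1+\gamma}$ for (v). In both cases
\begin{equation}\label{eq:room}
 hR^{k-1}N^{(k+1)\gamma}=O(A).
\end{equation}
Let $M=\lceil RN^\gamma\rceil$, and let $F(x)$ be the multiple of
$(\sin\pi Mx/\sin\pi x)^{2\ell}$ that has mean one. Its Fourier
coefficients lie in $[0,1]$ and vanish beyond $H=\ell M$. For $\|x\|>1/R$
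we have $F(x)=O(M(R/M)^{2\ell})$, which is below $N^{-2}$ if $\ell$ is a
large constant integer. Let $h'=\lceil hN^\gamma\rceil$, and let $\phi$ be
the Fej\'er kernel with coefficients $\hat\phi(i)=\max(1-|i|/h',0)$.

Draw $\theta\in\mathbb R/\mathbb Z$ with density $\phi$. Given $\theta$,
draw $a_1,\dots,a_{N-1}$ independently with probabilities
\begin{equation}\label{eq:crystal}
 \frac{F(\theta a)}{A\,\zeta(\theta)},\qquad
 \zeta(\theta)=\frac1A\sum_{a=0}^{A-1}F(\theta a).
\end{equation}
The last number $a_N$ is uniform and independent of everything else.

To check independence, drop the normalization $\zeta$ and consider the
measure on $k$-tuples
\[
 \mu(x)=\frac{\Ex\prod_iF(\theta x_i)}{A^k}
 =\frac1{A^k}\sum_{v\in\mathbb Z^k}\hat\phi(v\cdot x)\prod_i\hat F(v_i).
\]
All terms are nonnegative, so $\mu$ dominates the uniform law. Its total
mass is $\Ex\,\zeta^k$, and with $x$ uniform
\begin{equation}\label{eq:mass}
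 \Ex\,\zeta^k-1\le\sum_{0<|v|_\infty\le H}\Pb(|v\cdot x|<h').
\end{equation}
Suppose that $|v_1|$ is the largest entry of $v$, and put
$q=\gcd(v_1,v_2)$. Given $x_3,\dots,x_k$, a prescribed value of $v\cdot x$
confines $x_2$ to one class modulo $|v_1|/q$ and then determines $x_1$. It
therefore has probability at most $(q/|v_1|+1/A)/A$. The sum of $q/|v_1|$
over $|v_2|\le|v_1|$ is at most three times the number of divisors of
$|v_1|$. Since $H=O(A)$, the right side of (\ref{eq:mass}) is
$O(h'H^{k-1}\ln H/A)$. By (\ref{eq:room}) this is $o(1)$.

The same positivity gives $\Ex\,\zeta\ge1$. Together with the inequality
$\zeta^k-1-k(\zeta-1)\ge(\zeta-1)^2$, this yields $\Ex(\zeta-1)^2\to0$ and
then $\Ex|\zeta^k-1|\to0$. The last quantity bounds the $\ell^1$ distance
between $\mu$ and the law of any $k$ of $a_1,\dots,a_{N-1}$. So the
ensemble is almost $k$-wise independent.

Let $e_j$ be the signed distance from $\theta a_j$ to the nearest integer.
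Whp we have
\[
 \max_{j<N}|e_j|\le\frac1R,\quad h\|\theta\|\le N^{-\gamma/2},\quad
 |e_N|\ge2N^{-\gamma/2}.
\]
The first bound follows from the decay of $F$, as $\zeta\ge1/2$ whp. The
second follows from $\Pb(\|\theta\|>x)\le1/(2h'x)$. The third holds because
$\theta a$ is uniform modulo one for every $a\ge h'$, and $h'=o(A)$.
Multiplying $\sum_ja_js_j$ by $\theta$, we see that $E(s)\le h$ forces
\[
 \Big|\sum_{j<N}e_js_j\Big|\ge N^{-\gamma/2}.
\]
For $R=N^{1+\gamma}$ this is impossible, which proves (v). For
$R=N^{\beta-3\gamma}$, Hoeffding's inequality gives
$D\ge\frac12N^{2\beta-1-7\gamma}-\ln2$, which proves (iv).

For (vi) we return to hidden numbers, but now {\em every} $k$ columns must
be independent. Take $4k$ rows and $d=2\lceil\log_2\rho\rceil$. The support
of each column consists of $d$ rows drawn at random with replacement. Put
$w_0=k/(2d)$. The probability that some $w\le k$ columns touch fewer than
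$2w$ rows is at most
\[
 \binom Nw\binom{4k}{2w}\Big(\frac w{2k}\Big)^{dw}
 \le(4e^3\rho\,2^{-d})^w .
\]
The probability that some $w\le w_0$ columns touch at most $dw/2$ rows is
at most
\[
 \binom Nw\binom{4k}{dw/2}\Big(\frac{dw}{8k}\Big)^{dw}
 \le(2ed\rho\,2^{-d})^w .
\]
For large $\rho_0$ both bounds are at most $4^{-w}$. So we can fix supports
for which neither event occurs for any $w$.

Fill the supports with independent uniform entries from $\{1,\dots,p-1\}$,
where $p=O(d\rho)$ is now a prime with $p-1\ge8ed\rho$. Among $w\le w_0$
columns some row is touched exactly once, so they carry no linear relation
modulo $p$ with all coefficients nonzero. For $w_0<w\le k$, the expected
number of such relations is at most
$\binom Nw(p-1)^{w}(p-1)^{-2w}\le4^{-w}$. Hence there is a matrix in which
any $k$ columns are independent modulo $p$, and so over $\mathbb Q$. Append
the row $(1,0,\dots,0)$ and call the result $V$. Then $Vs\ne0$ for all $s$.

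Let $y$ be uniform on $[0,1)^{4k+1}$, let $x=V^{\mathsf T}y\bmod1$, and put
$a_j=\lfloor Ax_j\rfloor$. Every nontrivial character of $k$ of the $x_j$
has mean zero, so the ensemble is exactly $k$-wise independent. Apply
(\ref{eq:ball}) to the first $4k$ rows with $B=dpN$. The vector $Vs$ takes
at most $2\,[O(\rho^2d^2)]^{4k}\le\rho^{8.5k}$ values, and for each of them
$(Vs)\cdot y$ is uniform modulo one. With probability at least
$1-2\rho^{-k/2}$, all $|\sum_jx_js_j|$ therefore exceed $\rho^{-9k}$. Then
$E_0>A\rho^{-9k}-N\ge\rho^k-N\ge1$. This completes the proof of the
theorem.

The theorem tells us how much randomness stands behind $\kappa_c=1$. For
$k=\lfloor\alpha N\rfloor$, almost $k$-wise independence guarantees perfect
partitions up to $\kappa=(1+o(1))\,\alpha\log_2(1/\alpha)$ as $\alpha\to0$,
and no further. For any $k=o(N)$ there are even exactly $k$-wise
independent ensembles with $\kappa\to0$ that whp have no perfect partition,
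although Eq.~(\ref{eq:Z}) predicts $2^{N-o(N)}$ of them.

Two questions remain open. For exact independence we have placed the
existence threshold only between $(1-\epsilon)L$ and $20L$ bits, and the
examples for (iv) are not exact. We also do not know at which value of
$\alpha$ the threshold $\kappa_c=1$ is restored.

The two thresholds have a simple heuristic reading. An instance that looks
random in every $k$ positions may be made of about $k$ hidden numbers, each
used about $\rho$ times. A partition assigns an integer coefficient to each
hidden number. One coefficient is spent on keeping the signed sum of order
$A$, and the other $k-1$ are available for cancelling bits. In a typical
partition the coefficients are of order $\sqrt\rho$, which cancels $L/2$
bits. Cancelling $\beta L$ bits requires coefficients of order
$\rho^\beta$, and each of these costs an entropy of order
$\rho^{2\beta-1}$. At $\beta=1$ the coefficients reach their largest
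possible size, and the perfect partitions run out.

\end{document}
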